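# Efficient Repair of Entailment Graphs: A Sharp Removal Lemma for Forest Reducibility

Claude

*Autonomous unpublished manuscript*

*Forest reducibility, a "tree-like" property of entailment graphs, is defined by constraints on triples of nodes. In this article we ask whether a graph that violates few of these constraints can be repaired by changing few edges. For transitivity alone, no polynomial bound of this kind holds. For forest reducibility we determine the bound up to a constant factor. A directed graph on $n$ nodes that requires $\varepsilon n^2$ edge insertions and deletions has $\Omega(\varepsilon^2n^3/\log(2/\varepsilon))$ violating triples. For small $\varepsilon$ and large $n$ this order is attained, even by transitive graphs. The proof is a randomized repair algorithm that runs in linear time when given the number of violating triples. We also show that the logarithm disappears in testing: a random set of $O(1/\varepsilon)$ nodes is likely to contain a violation, and this sample size is optimal up to a constant factor.*

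## 1. Introduction

An entailment graph has predicates as nodes, and its edges are rules such as *X purchase Y* ⇒ *X own Y*. Berant, Alon, Dagan, and Goldberger (2015) made global learning of these graphs scalable by assuming that they are **forest reducible**: merging synonymous predicates and omitting implied edges leaves a forest. Their integer program expresses this assumption by two families of constraints, each involving three nodes. The first says that entailment is transitive. The second says that if a predicate entails two others, then one of those entails the other.

Actual graphs violate these constraints, because classifiers err and predicates are ambiguous. Berant et al. measured the failure of their assumption in two ways. On small graphs they counted, by hand, the edges that had to be deleted. On a large graph they inspected individual violations. The first measure is global, whereas the second is local and can be estimated by sampling. This raises a question that we have not found in earlier work: *how far from forest reducible can a graph be, given the number of triples on which it violates a constraint?*

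Let $G$ be a directed graph with $n$ nodes and $m$ edges. Let $T$ be its number of violating, or **bad**, triples, and let $\Delta$ be one more than its maximum in-degree. Let $d(G)$ be the least number of edge insertions and deletions that make $G$ a forest-reducible graph (FRG). Logarithms are to base 2.

**Theorem 1**
Every directed graph with $T\ge1$ satisfies
$$d(G)\le16\sqrt{\,nT\log\!\left(2+\frac{n\Delta^2}{T}\right)}. \tag{1}$$
Given $T$, a randomized algorithm finds in $O(n+m)$ time an FRG, represented by its forest, whose expected distance from $G$ obeys this bound. If $T$ is not given, the same holds with time $O((n+m)\log n)$ and constant 20.

One might expect the logarithm to be an artifact of the proof, since the corresponding bounds for tournaments and cluster graphs do not have one. It is in fact necessary.

**Theorem 2**
(a) If $0<\varepsilon\le1$ and $d(G)\ge\varepsilon n^2$, then
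$$T\ge\frac{\varepsilon^2n^3}{288\log(2/\varepsilon)}.$$
(b) For every $0<\varepsilon\le1/144$ and all sufficiently large $n$, some transitive graph on $n$ nodes has $d(G)\ge\varepsilon n^2$ and $T=O(\varepsilon^2n^3/\log(2/\varepsilon))$, with an absolute implied constant.

Thus a test that examines independent random triples needs $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ of them in the worst case. Examining one random induced subgraph is more efficient.

**Theorem 3**
There is an absolute constant $c$ such that, if $0<\varepsilon\le 1$ and $d(G)\ge\varepsilon n^2$, then a uniformly random set of $\min\{n,\lceil c/\varepsilon\rceil\}$ nodes contains a bad triple with probability at least $2/3$. For $\varepsilon\le1/40$ and sufficiently large $n$, some such graphs require a sample of at least $2/(15\varepsilon)$ nodes to reach this probability.

Our algorithm scans the nodes in order of decreasing in-degree and makes one of two moves at each node. It may use the node as a *pivot* that splits its part of the graph, and the resulting errors are paid for by bad triples. It may instead *skip* the node, and the resulting errors are paid for by the progress that a pivot would have made. A constant pivot probability gives Theorems 1 and 2(a). A probability that grows as the parts shrink gives Theorem 3.

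Section 2 gives definitions and reviews earlier work. Section 3 presents the algorithm and its analysis. Section 4 constructs the extremal graphs, Section 5 treats sampling, and Section 6 concludes. The Appendix shows that the results fail for transitivity alone, and also for repair by deletions alone.

## 2. Background

We first fix notation, and then describe prior work relating local violations to global distance.

### 2.1 Forest-Reducible Graphs

We write $x\Rightarrow y$ if $(x,y)$ is an edge or $x=y$. Two nodes are **comparable** if $x\Rightarrow y$ or $y\Rightarrow x$. Let $C(v)=\{x:x\Rightarrow v\}$, so that $\Delta=\max_v|C(v)|$. A set of three distinct nodes is **bad** if they can be named $x,y,z$ so that one of the following holds:

1. $x\Rightarrow y$ and $y\Rightarrow z$, but $x\not\Rightarrow z$.
2. $x\Rightarrow y$ and $x\Rightarrow z$, but $y$ and $z$ are incomparable.

These are the violations of the integer program (8) of Berant et al. (2015). A graph is an FRG exactly when it has no bad triple. Equivalently, its nodes can be partitioned into **classes** that form a rooted forest, with $x\Rightarrow y$ exactly when the class of $y$ equals or is an ancestor of the class of $x$. In an FRG, any two sets $C(u)$ and $C(v)$ are nested or disjoint, since a common element makes $u$ and $v$ comparable.

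Any repair must change a pair inside each bad triple, so $d(G)\ge T/n$. Our concern is the converse.

### 2.2 Local Violations and Global Distance

A **removal lemma** states that a structure far from a property contains many small witnesses to this fact. Such lemmas underlie property testing (Goldreich, Goldwasser, and Ron 1998). They hold for all hereditary properties (Alon and Shapira 2008; see Austin and Tao 2010 for directed structures), but the general theorems do not give polynomial bounds. Already for triangles the dependence on $\varepsilon$ is not polynomial (Ruzsa and Szemerédi 1978; Alon 2002).

Polynomial bounds are known for bipartite patterns (Alon, Fischer, and Newman 2007), for cographs (Alon and Fox 2015), and for further families of undirected graphs, including the comparability graphs of rooted forests (Gishboliner and Shapira 2017). Fekete and Kun (2023) obtain polynomial bounds for forbidden subposets when the input is itself a partial order. These results do not determine the order of the bound for FRGs.

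The closest sharp results concern two kinds of FRG. A tournament that is $\varepsilon$-far from transitive has $\Omega(\varepsilon^2n^3)$ cyclic triangles (Fox and Sudakov 2008). An undirected graph with $P$ induced three-node paths can be made a disjoint union of cliques by at most $\sqrt{nP}$ edits (*Making Every Graph Clustered*, 2026). The target forest is a single path in the first case and has no edges in the second. Theorem 2 shows that the answer changes when the forest can be both deep and branching.

Our algorithm builds on earlier ideas. Pivoting, with errors charged to bad triples through the pivot, is due to Ailon, Charikar, and Newman (2008). Bonchi, García-Soriano, and Kutzkov (2013) trade a small number of pivots for an additive error in clustering. Brandes et al. (2015) build a forest in order of decreasing degree in their heuristic for quasi-threshold editing.

## 3. Efficient Repair

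A pivot in a forest does not separate the problem as it does in a clustering or a linear order. A node that is incomparable to the pivot may still entail some of the pivot's ancestors, and these edges are not violations. We control them by always considering a node of largest in-degree.

### 3.1 The Lazy-Pivot Algorithm

The algorithm grows a forest of classes from the top down. The nodes not yet placed are partitioned into **regions**. Each region has an **anchor**, which is either an existing class or a dummy root $\bot$. Children of $\bot$ are roots of the output.

When a node $v$ in region $X$ is examined, we divide $X\setminus\{v\}$ into four sets:
$$\begin{aligned}
K&=\{x: v\Rightarrow x,\ x\Rightarrow v\}, & U&=\{x: v\Rightarrow x,\ x\not\Rightarrow v\},\\
L&=\{x: v\not\Rightarrow x,\ x\Rightarrow v\}, & O&=\{x: v\not\Rightarrow x,\ x\not\Rightarrow v\}.
\end{aligned}$$
Throughout this section, $\Rightarrow$ and $C(\cdot)$ refer to the input graph.

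**Algorithm 1** Lazy-Pivot

**Input:** A graph $G$ on $V$ and a function $p:\{1,\dots,n\}\to[0,1]$
**Output:** The forest of classes of an FRG $F$ on $V$

```
 1: sort V by non-increasing |C(v)|
 2: create one region V with anchor ⊥
 3: for each v in this order that is not yet placed do
 4:    X ← region of v;  a ← anchor of X;  compute K, U, L
 5:    with probability p(|X|) do                          (pivot)
 6:       if U ≠ ∅, create class U as a child of a and set b ← U;
          otherwise set b ← a
 7:       create class K ∪ {v} as a child of b
 8:       replace X by L, anchored at K ∪ {v}, and O, anchored at a
 9:    otherwise                                           (skip)
10:       create class {v} as a child of a
11:       replace X by X \ {v}, anchored at {v} if
          |K| + |L| > |U| + |O|, and at a otherwise
```

Empty regions are discarded. The sets $K,U,L$ are found by scanning the edges incident to $v$. The set $O$ keeps the old region label, and only its size is needed. With counting sort and unit-cost coin flips, the total time is $O(n+m)$.

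A new class is never inserted above an existing one. Therefore, among the nodes already placed, a node of a region will entail in $F$ exactly those in the anchor and its ancestors. Nodes in different regions will be incomparable in $F$. It follows that the relation between two nodes is **settled** at the step when they cease to lie in a common region. An **error** is an ordered pair on which $F$ and $G$ differ.

### 3.2 The Errors of a Single Step

For an examined node $v$, let $N=|X|$ and
$$g(v)=2(|K|+|U|)+\min\{|L|,|O|\}.$$

**Proposition 1**
Skipping $v$ settles at most $g(v)$ errors.

**Proof** The edges from $v$ to $K\cup U$ are lost. In the other direction, Line 11 makes $\min\{|K|+|L|,\ |U|+|O|\}$ errors, which is at most $|K|+|U|+\min\{|L|,|O|\}$. ■

**Proposition 2**
With each pivot $v$ we can associate two sets $W_v^1,W_v^2$ of ordered pairs such that the step settles at most $|W_v^1|+|W_v^2|$ errors and, for $i=1,2$:

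1. For every $(x,y)\in W_v^i$, the set $\{v,x,y\}$ is a bad triple.
2. The sets $W_v^i$ of different pivots are disjoint.
3. Every node occurs in at most $2N$ pairs of $W_v^i$.

**Proof** Pairs involving $v$ are settled correctly. Pairs inside $L$ and inside $O$ are not yet settled. Every other error $(x,y)$ in $X$ belongs to at least one row of the following table.

| | $x$ in | $y$ in | Error | Violation |
|---|---|---|---|---|
| (a) | $K\cup L$ | $K\cup U$ | $x\not\Rightarrow y$ | $x\Rightarrow v\Rightarrow y$ |
| (b) | $K\cup U$ | $L\cup O$ | $x\Rightarrow y$ | $v\Rightarrow x\Rightarrow y$, but $v\not\Rightarrow y$ |
| (c) | $U\cup O$ | $K\cup L$ | $x\Rightarrow y$ | $x\Rightarrow y\Rightarrow v$, but $x\not\Rightarrow v$ |
| (d) | $L$ | $O$ | $x\Rightarrow y$ | $x$ entails the incomparable nodes $v,y$ |
| (e) | $U$ | $U$ | $x\not\Rightarrow y$, $y\not\Rightarrow x$ | $v$ entails the incomparable nodes $x,y$ |
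| (f) | $U$ | $U$ | $x\not\Rightarrow y$, $y\Rightarrow x$ | none guaranteed |
| (g) | $O$ | $U$ | $x\Rightarrow y$ | none guaranteed |

Let $W_v^1$ consist of the errors of types (a)–(e). These are pairs in $X$ settled at this step, so all three properties hold.

Map an error of type (f) to the edge $(y,x)$, and an error of type (g) to the edge $(x,y)$. This is an injection into the edges from $U\cup O$ to $U$. For $w\in U$, let $e_w\le N$ be the number of these edges that end at $w$. Their sources lie in $C(w)\setminus C(v)$. The node $w$ comes after $v$ in the sorted order, so $|C(w)|\le|C(v)|$, and hence
$$e_w\le|C(w)\setminus C(v)|\le|C(v)\setminus C(w)|. \tag{2}$$

Choose $e_w$ nodes $x\in C(v)\setminus C(w)$ and put the pairs $(x,w)$ in $W_v^2$. Each such $x$ is distinct from $v$ and $w$, and satisfies $x\Rightarrow v\Rightarrow w$ and $x\not\Rightarrow w$. This gives property 1. Property 2 holds because $w$ is placed at this step. Finally, a node occurs at most $N$ times as a second coordinate and at most $|U|\le N$ times as a first coordinate, which gives property 3. ■

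### 3.3 The Total Error

The quantities $g(v)$ and $N$ are determined before the coin for $v$ is flipped. Conditioning on the history at that moment and summing over $v$, we obtain
$$\mathbb E\sum_{\substack{v\text{ skipped}\\ p(N)>0}}g(v)=\mathbb E\sum_{v\text{ pivot}}\frac{1-p(N)}{p(N)}\,g(v). \tag{3}$$
So it suffices to bound the sum of $g$ over pivots. A pivot places all of $K\cup U$, and therefore
$$\sum_{v\text{ pivot}}(|K|+|U|)\le n. \tag{4}$$
The remaining term of $g$ is the source of the logarithm.

**Proposition 3**
Suppose that exactly $t$ pivots occur in a region of size $N$ and the regions derived from it. Then the sum of $\min\{|L|,|O|\}$ over these pivots is at most $\frac N2\log(1+t)$.

**Proof** We use induction on $N$. The case $t=0$ is trivial, and a skip only decreases $N$. Suppose the first step is a pivot, followed by $t_1$ pivots in $L$ and $t_2$ pivots in $O$. Put $\alpha=(1+t_1)/(1+t)$, so that $1-\alpha=(1+t_2)/(1+t)$. Since $\alpha(1-\alpha)\le1/4$,
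$$\min\{|L|,|O|\}\le\frac{|L|}2\log\frac1\alpha+\frac{|O|}2\log\frac1{1-\alpha}.$$
Adding the inductive bounds for $L$ and $O$ gives at most $\frac{|L|+|O|}2\log(1+t)$. ■

**Proposition 4**
If the pivot probability is a constant $p\in(0,1]$, the expected number of errors is at most
$$12pT+\frac{1-p}{p}\,n\left(3+\tfrac12\log(1+p\Delta)\right). \tag{5}$$

**Proof** Let $T_v$ be the number of bad triples containing $v$. By Proposition 2, a pivot $v$ settles at most $4T_v$ errors. Each node is a pivot with probability at most $p$, and $\sum_vT_v=3T$. This gives the first term.

Call a pivot **outer** if its region is not contained in the set $L$ of any earlier pivot. The sets $L$ of the outer pivots are disjoint, so these pivots contribute at most $n$ to $\sum\min\{|L|,|O|\}$.

Every other pivot lies inside one of these sets. Such a set has size at most $\Delta$, so, conditioned on the history up to its creation, it contains at most $p\Delta$ pivots in expectation. By Proposition 3 and Jensen's inequality, their expected contribution is at most $\frac{|L|}2\log(1+p\Delta)$. Summing over the outer pivots and using (4),
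$$\mathbb E\sum_{v\text{ pivot}}g(v)\le2n+n+\frac n2\log(1+p\Delta).$$
Proposition 1 and Equation (3) now give the second term. ■

**Proof of Theorem 1** Let $\lambda=\log(2+n\Delta^2/T)\ge1$ and $p=\min\{1,\sqrt{n\lambda/T}\}$. If $p=1$, then $T\le n\lambda$, and (5) equals $12T\le12\sqrt{nT\lambda}$. Otherwise $(p\Delta)^2\le\lambda2^\lambda\le4^\lambda$, so $\log(1+p\Delta)\le2\lambda$. Then (5) is at most
$$12pT+4\lambda n/p=16\sqrt{nT\lambda}.$$

If $T$ is unknown, run the algorithm with every power of two in $[1/(2n),1]$ as the probability, and keep the best output. Since $p>1/n$, one of these probabilities lies in $(p/2,p]$, and for it (5) is at most $20\sqrt{nT\lambda}$. Each output is evaluated in $O(n+m)$ time. Subtree sizes give the number of edges of $F$, and preorder and postorder numbers show which input edges belong to $F$. ■

**Proof of Theorem 2(a)** Now let $\lambda=\log(2/\varepsilon)\ge1$ and $q=12\lambda/\varepsilon$. If $q>n$, then (5) with $p=1$ gives $T\ge\varepsilon n^2/12>\varepsilon n^3/(12q)$, which suffices.

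Otherwise take $p=q/n$. We have $1+q\le13\lambda/\varepsilon\le6.5\cdot4^\lambda$, so $3+\frac12\log(1+q)\le6\lambda$. As $\Delta\le n$, the second term of (5) is at most $6\lambda n^2/q=\varepsilon n^2/2$. Hence $12qT/n\ge\varepsilon n^2/2$, which is the claimed bound. ■

In a tournament $O$ is always empty, and in a symmetric graph $L$ is always empty. For these inputs the same proof gives $d(G)=O(\sqrt{nT})$, in agreement with the results of Section 2.2.

Theorem 1 also gives an additive guarantee for Max-Trans-Forest, the problem of finding an FRG of maximum weight. Suppose all weights have absolute value at most $M$, and let $G$ consist of the pairs of positive weight. Then the expected weight of the output falls short of the optimum by at most $M$ times the bound in (1).

## 4. The Logarithmic Factor Is Necessary

We now construct a graph with the same amount of ambiguity at each of $h$ levels. Both the distance and the number of bad triples add up over the levels. Since (1) compares the former with the square root of the latter, a factor $\sqrt h$ appears.

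Take a complete ternary tree of height $h$. For an internal node $t$, let $S_t^1,S_t^2,S_t^3$ be the sets of leaves below its three children, and put
$$A_t=S_t^1\cup S_t^2,\qquad B_t=S_t^2\cup S_t^3.$$
Let $\mathcal S$ consist of all these sets $A_t,B_t$ and all singletons of leaves, so that $|\mathcal S|=2\cdot3^h-1$. The graph $G_{h,r}$ has $r$ nodes for each member of $\mathcal S$, with $x\Rightarrow y$ when the set of $x$ is contained in the set of $y$. This graph is transitive.

**Proposition 5**
The graph $G_{h,r}$ satisfies
$$h3^{h-1}r^3\le T\le2h3^{h-1}r^3\qquad\text{and}\qquad d(G_{h,r})\ge h3^{h-1}r^2 .$$

**Proof** Two members of $\mathcal S$ are nested or disjoint unless they are $A_t$ and $B_t$ for the same $t$. So a bad triple consists of a copy of $A_t$, a copy of $B_t$, and a copy of a member of $\mathcal S$ contained in $S_t^2$. There are $3^{h-i}$ tree nodes $t$ of height $i$, and for each of them $S_t^2$ contains $2\cdot3^{i-1}-1$ members of $\mathcal S$. Summing over $i=1,\dots,h$ gives the bounds on $T$.

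For each $t$, match the $r$ copies of $A_t$ with the $r$ copies of $B_t$. Consider a matched pair $(u,w)$ at height $i$, where $u$ is the copy of $A_t$. In any FRG on the same nodes, the sets $C(u)$ and $C(w)$ are nested or disjoint.

- If they are disjoint, each copy of a singleton in $S_t^2$ has lost its edge to $u$ or its edge to $w$.
- If $C(u)\subseteq C(w)$, each copy of a singleton in $S_t^1$ has lost its edge to $u$ or gained an edge to $w$.
- If $C(w)\subseteq C(u)$, the symmetric statement holds for $S_t^3$.

In each case at least $3^{i-1}r$ pairs ending at $u$ or $w$ were changed. Different matched pairs account for different changes, so the total is at least $\sum_i3^{h-i}\cdot r\cdot3^{i-1}r=h3^{h-1}r^2$. ■

**Proof of Theorem 2(b)** Let $h$ be the largest positive integer with $h3^{-h}\ge48\varepsilon$. It exists because $\varepsilon\le1/144$, and maximality gives $h3^{-h}<144\varepsilon$. In particular $2/\varepsilon<288\cdot3^h$, so $\log(2/\varepsilon)\le10h$.

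For $n\ge2\cdot3^h$, let $r=\lfloor n/(2\cdot3^h)\rfloor\ge n/(4\cdot3^h)$. Add isolated nodes to $G_{h,r}$ to reach $n$ nodes. This creates no bad triple and cannot decrease the distance, because induced subgraphs of FRGs are FRGs. By Proposition 5,
$$d(G)\ge\frac{hn^2}{48\cdot3^h}\ge\varepsilon n^2,\qquad
T\le\frac{hn^3}{12\cdot9^h}<\frac{1728\,\varepsilon^2n^3}{h}\le\frac{17280\,\varepsilon^2n^3}{\log(2/\varepsilon)}.\quad■$$

The same construction shows that (1) is sharp for sparse graphs. For any disjoint union of copies of $G_{h,r}$, Proposition 5 gives $d(G)^2\ge hnT/12$ and $n\Delta^2/T\le24\cdot9^h$. The logarithm in (1) is then at most $8h$, so $d(G)$ is within a constant factor of the bound.

## 5. Testing Forest Reducibility

In $G_{h,r}$, the bad triples at low levels lie in small parts of the graph, and a sample of nodes finds them more easily than their number suggests. To exploit this in general, we bound the distance in terms of a small *cover* of the bad triples. Algorithm 1 is used again, this time pivoting more often in smaller regions.

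### 5.1 Repair from a Cover

**Proposition 6**
Let $k>0$. Let $J$ be a set of at most $k$ nodes, $P$ a set of at most $k^2$ unordered pairs, and $Q$ a set of at most $k^3$ triples. If every bad triple meets $J$, contains a member of $P$, or belongs to $Q$, then $d(G)\le33kn$.

**Proof** We may assume $k\le n$. Make the nodes of $J$ isolated, at a cost of at most $2kn$. Run Algorithm 1 on the graph induced by $V\setminus J$, with
$$p(N)=\begin{cases}0&\text{if }N\le k,\\[2pt] \min\left\{1,\ \frac1k\sqrt{n/N}\right\}&\text{if }N>k.\end{cases}$$

*Small regions.* The maximal regions of size at most $k$ that arise during the run are disjoint. All steps with $N\le k$ therefore settle at most $kn$ ordered pairs in total.

*Other skips.* For $N>k$ we have $(1-p(N))/p(N)\le k\sqrt{N/n}$. By Proposition 1 and Equation (3), the expected number of errors in these skips is at most
$$\mathbb E\sum_{v\text{ pivot}}k\sqrt{N/n}\;g(v).$$
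By (4), the term $2(|K|+|U|)$ of $g(v)$ contributes at most $2kn$. For the other term, charge $k\sqrt{N/n}$ to each node in the smaller of $L$ and $O$. Between two charges to the same node, the size of its region at least halves. Each node thus receives at most $k\sum_{j\ge0}2^{-j/2}<4k$. The total for these skips is at most $6kn$.

*Pivots.* Fix $i\in\{1,2\}$, and let $P_v$ and $Q_v$ count the members of $P$ and $Q$ containing $v$. If $(x,y)\in W_v^i$, then $\{v,x,y\}$ is a bad triple avoiding $J$, so one of three cases applies.

1. $\{x,y\}\in P$. By property 2 of Proposition 2, there are at most $2k^2\le2kn$ such pairs over all pivots.
2. $\{v,x\}\in P$ or $\{v,y\}\in P$. By property 3, there are at most $2NP_v$ such pairs for the pivot $v$.
3. $\{v,x,y\}\in Q$. There are at most $2Q_v$ such pairs for the pivot $v$.

For all $N\le n$ we have $p(N)N\le n/k$ and $p(N)\le\sqrt{n/k}/k$. Also $\sum_vP_v\le2k^2$ and $\sum_vQ_v\le3k^3$. Hence
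$$\mathbb E\sum_{v\text{ pivot}}|W_v^i|\le2kn+4k^2\cdot\frac nk+6k^3\cdot\frac{\sqrt{n/k}}k\le12kn.$$
The two values of $i$ give $24kn$.

Altogether, the expected number of changes is at most $(2+1+6+24)kn=33kn$. ■

### 5.2 The Sample Size

We use the following theorem of Park and Pham (2024). Let $\mathcal F$ be an increasing family of subsets of a finite set $V$, with $\mathcal F\neq\emptyset$ and $\emptyset\notin\mathcal F$.

- Let $p_c$ be the value of $p$ at which a set containing each element independently with probability $p$ lies in $\mathcal F$ with probability $1/2$.
- Let $q$ be the largest number for which there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and $\sum_{S\in\mathcal G}q^{|S|}\le1/2$.
- Let $\ell$ be the maximum of 2 and the largest size of a minimal member of $\mathcal F$.

Then $p_c\le c_0\,q\log\ell$ for an absolute constant $c_0$.

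**Proof of Theorem 3** Let $\mathcal F$ consist of the node sets that contain a bad triple, so that $\ell=3$. Put $k=1/q$. The corresponding family $\mathcal G$ does not contain the empty set, and it has at most $k^j$ members of size $j$. Its members of sizes 1, 2, and 3 satisfy the hypothesis of Proposition 6. Therefore $\varepsilon n^2\le33n/q$, and so $p_cn\le c_1/\varepsilon$ for an absolute constant $c_1$.

Let $t=\lceil4c_1/\varepsilon\rceil$. We may assume $4t\le n$, since otherwise, for a suitable $c$, the sample is all of $V$. By Markov's inequality, the random set with probability $p_c$ has more than $t$ nodes with probability at most $1/4$. Conditioned on its size it is uniform, so a uniform $t$-set contains a bad triple with probability at least $1/4$. One of four independent $t$-sets does so with probability at least $1-(3/4)^4>2/3$. Their union, padded at random, is a uniform $4t$-set. This proves the upper bound.

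For the lower bound, take the construction of Section 4 with $h=1$ and unequal multiplicities. Use $a=\lceil4\varepsilon n\rceil$ copies of each of $A_t$ and $B_t$, and divide the remaining nodes evenly among the three singletons. For $\varepsilon\le1/40$ and large $n$, each singleton has at least $n/4$ copies, and $a\le5\varepsilon n$. The matching argument of Proposition 5 gives $d(G)\ge an/4\ge\varepsilon n^2$.

Every bad triple contains a copy of $A_t$. A sample of $s$ nodes contains such a copy with probability at most $sa/n\le5\varepsilon s$. Success probability $2/3$ therefore requires $s\ge2/(15\varepsilon)$. ■

## 6. Conclusions

The forest assumption was introduced to make inference faster. We have shown that it also makes local consistency a quantitative guide to global structure. For graphs that are $\varepsilon$-far from forest reducible, the least possible density of bad triples is $\Theta(\varepsilon^2/\log(1/\varepsilon))$ as $\varepsilon\to0$, and the number of nodes that must be sampled to find one is $\Theta(1/\varepsilon)$. Both upper bounds on the distance come from one algorithm, run with two choices of pivot probability.

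Our guarantees are worst-case bounds in terms of violations. They are not multiplicative approximation ratios, and we have not evaluated the algorithm on linguistic data. One direction for future work is to use its output to initialize the node re-attachment procedure of Berant et al. (2015). Another is to find the corresponding bounds when a predicate may entail a bounded number of mutually incomparable predicates.

## Appendix A. Two Relaxations That Fail

**Transitivity alone.** The following standard construction shows that no polynomial bound holds if only transitivity is required. Alon and Fox (2015) use a similar one for comparability graphs.

There is a constant $c'>0$ such that, for small $\varepsilon$ and large $n$, some tripartite graph on $n$ nodes has $\varepsilon n^2$ edge-disjoint triangles and at most $\varepsilon^{c'\log(1/\varepsilon)}n^3$ triangles in total (Ruzsa and Szemerédi 1978; Alon 2002). Call its parts $V_1,V_2,V_3$. Direct its edges from $V_1$ to $V_2$ and from $V_2$ to $V_3$. Between $V_1$ and $V_3$, use its *non-edges* instead, directed toward $V_3$.

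The violations of transitivity in this directed graph are exactly the original triangles. Edge-disjoint triangles require different changes, so at least $\varepsilon n^2$ changes are needed to make the graph transitive.

**Deletions alone.** Insertions are essential, even for transitive inputs. Let $n=4s$, and take nodes $a_i,b_i$ for $1\le i\le s$, together with $2s$ further nodes. Let $a_i$ and $b_i$ entail $a_j$ and $b_j$ whenever $i<j$, and let each further node entail every $a_i$ and $b_i$.

Every bad triple contains some pair $\{a_i,b_i\}$, so $T\le n^2/4$. Inserting the $n/4$ edges $(a_i,b_i)$ produces an FRG. If only deletions are allowed, $a_i$ and $b_i$ remain incomparable, so each further node must lose an edge for every $i$. This requires at least $n^2/8$ deletions, although the density of bad triples tends to zero.
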